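# A SHORT PROOF OF NACHBAR'S THEOREM ON PREDICTION AND OPTIMIZATION IN REPEATED GAMES

Claude

*Autonomous unpublished manuscript*

Take a discounted repeated game based on a finite two-player game with no weakly dominant actions. Nachbar (1997) showed that a sufficiently impatient player who learns to predict play throughout a *neutral* set of strategy profiles has no best response among that set's strategies. Under an additional minmax condition, this is true at every discount factor. This paper derives both statements from one inequality: if prediction and optimization both held, the player's subjective continuation value would have to rise by a fixed amount in every late period, although it is bounded. The proof looks only one period ahead and needs no topology on strategies. The payoff condition that it uses is also shown to be necessary for the conclusion.

KEYWORDS: Repeated games, Bayesian learning, neutrality, dynamic programming.

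## 1. INTRODUCTION

### 1.1. *Overview*

BAYESIAN PLAYERS WHO OPTIMIZE, and whose beliefs are compatible with actual play in the sense of absolute continuity, come to play approximately like a Nash equilibrium (Kalai and Lehrer (1993)). One might hope to arrange this by choosing a diverse set of "conventional" strategies that the players can learn to predict and that contains their best responses. The Theorem of Nachbar (1997), hereafter N, shows that in many games no such set exists.

This paper gives a short, self-contained proof of that Theorem, with the same hypotheses and conclusions. In particular, the proof covers randomizing strategies, arbitrary beliefs, action sets of unequal size, and a discount factor of zero.

Subsection 1.2 describes the argument and what it saves, Subsection 1.3 illustrates it, and Subsection 1.4 discusses its sources. Section 2 sets out the model. Section 3 proves the Theorem and then states a converse. The Appendix is needed only for the converse.

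### 1.2. *An Informal Exposition*

#### 1.2.1. *The Argument*

Suppose that player 1 has a conventional best response. As in N, neutrality supplies a conventional pure strategy in its support, and a conventional opponent who always makes that pure strategy's current action a mistake. Player 1 must learn to predict the path that these two strategies generate.

Late on this path, player 1 is nearly sure that his action is a mistake. He could instead collect the best stage payoff today and at least his minmax payoff afterward. He will decline to do so only if the future compensates him. Tomorrow, however, he is in the same position, and the compensation is postponed again. The amount owed to him grows without limit, which is impossible with bounded payoffs and discounting.

#### 1.2.2. *What Is Simplified*

The proof in N has three ingredients.

1. *Purification* (N's Lemma S). Every strategy that shares the support of a best response is a best response. N proves this using the product topology, approximation by strategies changed at finitely many histories, and a decomposition of behavior strategies into mixtures. Here the pure strategy serves only to select a path, and its optimality is never needed. It is enough that an average can equal an upper bound on its terms only if every term with positive weight does.

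2. *Two payoff estimates* (N's Proposition 1). For impatient players, N bounds the whole future by a small error. For patient players, N uses forecasts over a long block of periods, with separate bounds for the forecast error and the tail. Here one calculation about one period replaces both estimates, and there is no horizon to choose.

3. *The frustrating opponent* (N's Proposition 2). This construction is retained and proved below. The only change is that N's cases are merged.

### 1.3. *An Example*

In Matching Pennies, player 1 earns $1$ if the actions match and $-1$ otherwise. The frustrating opponent always mismatches. Let $v_t$ be the largest continuation payoff that player 1 believes he can obtain after $t$ periods of the resulting path. He can secure zero, so $0\le v_t\le 1/(1-\delta)$. If his actions are optimal and his forecasts become accurate, then

$$v_t=-1+\delta v_{t+1}+o(1).$$

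Hence $v_{t+1}\ge v_t+1-o(1)$, which a bounded sequence cannot satisfy. The general proof adds one observation: $v_t$ also reflects the gain available from exploiting the current forecast.

### 1.4. *Remarks on the Literature*

#### 1.4.1. *On Nachbar (1997, 2005)*

The Theorem, the definitions, and the construction of the opponent all come from N. Nachbar (2001) treats incomplete information. Nachbar (2005) generalizes N using a different diversity condition, and compares the pure action maxmin payoff with the minmax payoff. As I recall it, that paper keeps the plan of N: it defeats pure strategies by "evil twins," separately under the two payoff hypotheses, and then passes to randomizing strategies. My detailed comparison is with the text of N, and I do not claim to reprove the later theorems. I know of no earlier proof that derives both parts of N's Theorem from a single one-period inequality.

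Other work changes the assumptions. Foster and Young (2001) obtain an impossibility result with uncertain payoffs. Norman (2022) obtains positive results by requiring only optimal play to be learnable. Wyeth, Hutter, Leike, and Taylor (2025) use reflective oracles to construct a learnable class of strategies that contains best responses.

#### 1.4.2. *Continuation Values*

The tools are standard. The Lemma in Section 2.4 is the principle of optimality (Bellman (1957), Blackwell (1965)) together with the usual minmax bound. Splitting a payoff into a current payoff and a promised continuation is familiar from Abreu, Pearce, and Stacchetti (1990). The idea that an optimizer held below his minmax payoff must expect play to change is used in N, and earlier in work on reputation; see Schmidt (1993) and Cripps, Schmidt, and Thomas (1996). The belief in the Appendix is a trigger construction in the tradition of Friedman (1971), and it resembles the dogmatic priors of Leike and Hutter (2015).

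## 2. SOME BACKGROUND ON REPEATED GAMES

### 2.1. *Basic Definitions*

Everything is stated for player 1. The definitions and arguments for player 2 follow by exchanging roles.

Players 1 and 2 have finite nonempty action sets $A$ and $B$. Player 1's stage payoff is $u\colon A\times B\to\mathbb R$, extended linearly to mixtures. His minmax payoff and his best payoff against $b$ are

$$m=\min_{q\in\Delta(B)}\max_{a\in A}u(a,q),\qquad r(b)=\max_{a\in A}u(a,b).$$

Adding a constant to $u$ affects neither the hypotheses nor the conclusion of the Theorem, so **normalize $m=0$**. Then $r(b)\ge0$ for every $b$. As in N, an action $a$ is *weakly dominant* if $u(a,b)=r(b)$ for every $b$.

A *history* is a finite sequence of action profiles, and $h\cdot h'$ denotes concatenation. A *strategy* $\sigma$ assigns a mixed action $\sigma(\cdot\mid h)$ to every history. A pure strategy $s$ is *in the support of* $\sigma$ if $\sigma(s(h)\mid h)>0$ for every $h$. A strategy profile $(\sigma,\tau)$ determines a distribution over paths of play. Write $\mu_{(\sigma,\tau)}(h)$ for the probability that play begins with $h$. Player 1's payoff $V(\sigma,\tau)$ is the expected sum of his stage payoffs, discounted by $\delta\in[0,1)$.

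### 2.2. *Beliefs and Continuation Games*

Following Kalai and Lehrer (1993) and N, represent player 1's belief by a strategy $\beta$ of player 2. Thus $\beta(\cdot\mid h)$ is his forecast after $h$. The continuation of a strategy $\sigma$ after $h$ is given by $\sigma_h(\cdot\mid h')=\sigma(\cdot\mid h\cdot h')$. The posterior belief after $h$ is $\beta_h$.

### 2.3. *Prediction*

DEFINITION 1: Player 1, with belief $\beta$, *learns to predict the continuation path of play* under $(\sigma,\tau)$ if the following hold.

1. For every history $h$, $\mu_{(\sigma,\tau)}(h)>0$ implies $\mu_{(\sigma,\beta)}(h)>0$.
2. For almost every path generated by $(\sigma,\tau)$, with $t$-period initial segments $h_t$, and for every $l$,
$$\max_{h'\text{ of length at most }l}\left|\mu_{(\sigma_{h_t},\tau_{h_t})}(h')-\mu_{(\sigma_{h_t},\beta_{h_t})}(h')\right|\longrightarrow0 .$$

Suppose that the profile is pure, with path $h_{t+1}=h_t\cdot(a_t,b_t)$, $t\ge0$. Then condition 1, and condition 2 with $l=1$, give

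$$\beta(b_t\mid h_t)>0\ \text{ for all }t,\qquad \beta(b_t\mid h_t)\to1.\tag{1}$$

### 2.4. *Optimization*

For every history $h$ and every $a\in A$, let

$$v(h)=\sup_\sigma V(\sigma,\beta_h),\qquad Q(h,a)=\sum_{b\in B}\beta(b\mid h)\big[u(a,b)+\delta\,v(h\cdot(a,b))\big].$$

DEFINITION 2: A strategy $\sigma$ is a *best response* to $\beta$ if $V(\sigma_h,\beta_h)=v(h)$ whenever $\mu_{(\sigma,\beta)}(h)>0$.

This is the definition used in N. For $\delta>0$ it is equivalent to ex ante optimality.

LEMMA: *The function $v$ is bounded and nonnegative, and $Q(h,a)\le v(h)$ for all $h$ and $a$. Equality holds if, for some best response $\sigma$, $\mu_{(\sigma,\beta)}(h)>0$ and $\sigma(a\mid h)>0$.*

PROOF: Clearly $|v|\le\max|u|/(1-\delta)$. Always choosing a stage best reply to the current forecast earns at least $m=0$ in expectation in every period, so $v\ge0$. Play after different first-period outcomes can be chosen separately, so $Q(h,a)$ is the supremum of $V(\cdot,\beta_h)$ over the strategies that begin with $a$. Hence $Q(h,a)\le v(h)$. For $\sigma$ and $h$ as stated,

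$$v(h)=V(\sigma_h,\beta_h)\le\sum_{a\in A}\sigma(a\mid h)\,Q(h,a),$$

so no action with positive weight can have $Q(h,a)<v(h)$. *Q.E.D.*

## 3. THE CONFLICT BETWEEN PREDICTION AND OPTIMIZATION

### 3.1. *Conventionality and Neutrality*

As in N, fix a universe of finite nonempty action sets, common to both players. Assume that if $X$ and $Y$ belong to it and $\#X\le\#Y$, then so does some subset of $Y$ with $\#X$ elements. A map $\Psi=\Psi_1\times\Psi_2$ assigns a nonempty set of strategies for each player to every repeated game with action sets in this universe. These strategies are called *conventional*. The following is N's definition, with its numbering of properties.

DEFINITION 3: $\Psi$ is *neutral* if it has these properties.

1. It depends only on the action sets, and so may be written $\Psi(A,B)$.
2. (a) In a game with action sets $(C,C)$, swapping the two coordinates of each profile in the input history turns a conventional strategy of either player into a conventional strategy of the other.
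   (b) Renaming actions by bijections $A\to A'$ and $B\to B'$ carries $\Psi_i(A,B)$ into $\Psi_i(A',B')$.
3. (a) A conventional strategy stays conventional when a function from the player's action set to itself is applied to its output.
   (b) In a game with action sets $(C,C)$, a conventional strategy stays conventional when a bijection of $C\times C$ is applied to each profile in the input history.
4. Let $A\subset A'$ and $B\subset B'$.
   (a) Each member of $\Psi_i(A,B)$ extends to a member of $\Psi_i(A',B')$.
   (b) If a member of $\Psi_i(A',B')$ uses only actions of the smaller game at histories of the smaller game, then its restriction belongs to $\Psi_i(A,B)$.
5. Every conventional strategy has a conventional pure strategy in its support.

A joint conventional set $\hat\Sigma_1\times\hat\Sigma_2$ is *neutral* if it equals $\Psi(A,B)$ for some neutral $\Psi$.

### 3.2. *Conventional Prediction and Conventional Optimization*

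DEFINITION 4: *Conventional Prediction* holds for player 1 with belief $\beta$ if he learns to predict the continuation path of play under every profile in $\hat\Sigma_1\times\hat\Sigma_2$. *Conventional Optimization* holds if $\hat\Sigma_1$ contains a best response to $\beta$.

### 3.3. *Main Results*

For each $a\in A$, fix an action $\tilde b(a)\in B$ that maximizes the regret $r(b)-u(a,b)$. (N writes $\tilde a_2$ for this function.)

ASSUMPTION M: $u(a,\tilde b(a))<m$ for every $a\in A$, and likewise for player 2.

The first step is N's construction of the opponent.

PROPOSITION 1: *Let $\hat\Sigma_1\times\hat\Sigma_2$ be neutral. If $s\in\hat\Sigma_1$ is pure and $f\colon A\to B$ is any function, then $f\circ s\in\hat\Sigma_2$.*

PROOF: By 2(b), renaming actions does not affect the claim. The smaller action set has a copy inside the larger one that belongs to the universe, so assume that one of $A,B$ contains the other. Call the larger set $C$, and extend $f$ to a function $C\to B$.

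By 4(a), $s$ extends to some $\bar s\in\Psi_1(C,C)$. Swapping input coordinates by 2(a), and swapping them back by 3(b), gives $\bar s\in\Psi_2(C,C)$. By 3(a), applying $f$ to the output of $\bar s$ gives a member of $\Psi_2(C,C)$ that uses only actions in $B$. Its restriction to the original game is $f\circ s$, which belongs to $\Psi_2(A,B)$ by 4(b). *Q.E.D.*

THEOREM (Nachbar (1997)): *Suppose that neither player has a weakly dominant action in the stage game.*

1. *There is a $\bar\delta\in(0,1]$ such that, if $\delta\in[0,\bar\delta)$, then for every neutral joint conventional set and every belief, Conventional Prediction or Conventional Optimization fails for player 1.*
2. *If Assumption M also holds, the same is true for every $\delta\in[0,1)$.*

*The corresponding statements hold for player 2.*

PROOF: Put $f=\tilde b$ and

$$c=\min_{a\in A}\big[(1-\delta)\,r(f(a))-u(a,f(a))\big].\tag{2}$$

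Since no action is weakly dominant, $c>0$ at $\delta=0$, and hence for all $\delta$ below some $\bar\delta>0$ that depends only on the stage game. Under Assumption M, $u(a,f(a))<0\le r(f(a))$, so $c>0$ for every $\delta$. It therefore suffices to reach a contradiction when $c>0$.

Suppose that Conventional Prediction holds with belief $\beta$ and that $\sigma\in\hat\Sigma_1$ is a best response. By Property 5, there is a pure $s\in\hat\Sigma_1$ in the support of $\sigma$. By Proposition 1, $f\circ s\in\hat\Sigma_2$. So the path $h_{t+1}=h_t\cdot(a_t,b_t)$ generated by $(s,f\circ s)$ satisfies (1), with $b_t=f(a_t)$.

Both $\sigma(a_t\mid h_t)$ and $\beta(b_t\mid h_t)$ are positive for all $t$, so every $h_t$ has positive probability under $(\sigma,\beta)$. Write $v_t=v(h_t)$. Since $\beta(b_t\mid h_t)\to1$ and $v$ is bounded and nonnegative, the Lemma gives

$$v_t=Q(h_t,a_t)=u(a_t,b_t)+\delta v_{t+1}+o(1),\tag{3}$$

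$$v_t\ge\max_{a\in A}Q(h_t,a)\ge r(b_t)-o(1).\tag{4}$$

Rearranging (3), and then using (4) and (2),

$$\delta v_{t+1}-\delta v_t=(1-\delta)v_t-u(a_t,b_t)+o(1)\ge c-o(1).\tag{5}$$

Thus the bounded sequence $\delta v_t$ eventually rises by at least $c/2$ in every period, which is impossible. *Q.E.D.*

REMARK 1: The proof uses only one-period forecasts, and these need only be accurate on average. Each $o(1)$ term is bounded in absolute value by a constant times $e_t=1-\beta(b_t\mid h_t)$. Summing (5) therefore gives a contradiction if $e_t<1$ for all $t$ and $T^{-1}\sum_{t<T}e_t\to0$.

REMARK 2: Suppose that $\sigma$ is only a *uniform $\varepsilon$-best response*, meaning that $V(\sigma_h,\beta_h)\ge v(h)-\varepsilon$ whenever $\mu_{(\sigma,\beta)}(h)>0$. Suppose also that the conventional pure strategy $s$ satisfies $\sigma(s(h)\mid h)\ge\rho>0$ for all $h$. The averaging step in the Lemma then gives $v_t-Q(h_t,a_t)\le\varepsilon/\rho$. Hence $\delta v_{t+1}-\delta v_t\ge c-\varepsilon/\rho-o(1)$, and the contradiction persists for $\varepsilon<\rho c$. Weakenings of the kind in this remark and the previous one appear, as I recall, in Nachbar (2005).

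### 3.4. *An Extension: The Exact Payoff Condition*

The proof uses nothing about $f$ except that (2) is positive. Once $f$ is chosen freely, this condition cannot be weakened.

PROPOSITION 2: *Suppose that player 1 has no weakly dominant action, normalize $m=0$, and fix $\delta\in[0,1)$. There exist a neutral joint conventional set and a belief for which Conventional Prediction and Conventional Optimization both hold for player 1 if and only if some $a^\circ\in A$ satisfies*

$$u(a^\circ,b)\ge(1-\delta)\,r(b)\quad\text{for every }b\in B.\tag{6}$$

The proof is in the Appendix. As in the Theorem, the belief is not required to be concentrated on conventional strategies.

REMARK 3: Consider the Stag Hunt in which player 1's payoff rows are $(1,-1)$ and $(0,0)$. Assumption M fails, but so does (6) for every $\delta<1$. The conclusion of the Theorem thus holds at every discount factor. In the game of Chicken with rows $(1,0)$ and $(2,-1)$, some action satisfies (6) exactly when $\delta\ge1/2$. The largest possible $\bar\delta$ there is $1/2$.

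## APPENDIX

PROOF OF PROPOSITION 2: If no action satisfies (6), choose for each $a$ an action $f(a)$ at which the inequality fails. Then (2) is positive, and the proof of the Theorem applies.

Conversely, suppose that $a^\circ$ satisfies (6). In every game, let the conventional strategies be the constant pure strategies. Each operation in Definition 3 preserves this class, so it is neutral.

Choose $q\in\Delta(B)$ with $\max_a u(a,q)=0$, let $p$ be uniform on $B$, and let $\theta\in(0,1)$. Write $(a,b)^t$ for the history consisting of $t\ge1$ repetitions of $(a,b)$. Identifying $b$ with the point mass at $b$, define

$$\beta(\cdot\mid h)=\begin{cases}p&\text{if }h\text{ is the null history},\\ b&\text{if }h=(a^\circ,b)^t,\\ \theta^tq+(1-\theta^t)b&\text{if }h=(a,b)^t\text{ with }a\ne a^\circ,\\ q&\text{otherwise.}\end{cases}$$

Every constant path satisfies (1). The probability that player 1 assigns to the true continuation of a fixed length is a product of a fixed number of factors that tend to one. Hence Conventional Prediction holds.

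It remains to show that "$a^\circ$ always" is a best response when $\theta$ is near 1. The histories with positive probability under this strategy and $\beta$ are the null history and those of the form $(a^\circ,b)^t$.

After $(a^\circ,b)^t$, the strategy earns $u(a^\circ,b)/(1-\delta)$, which is at least $r(b)$ by (6). A first departure from $a^\circ$, whenever it occurs, earns at most $r(b)$ from that date on, because player 2 is then expected to use $q$ in all later periods. So the strategy is optimal after $(a^\circ,b)^t$.

At the null history, it is therefore optimal among the strategies that begin with $a^\circ$, and it earns at least $\bar r=\sum_bp(b)r(b)$. A strategy that begins with $a\ne a^\circ$ earns at most

$$u(a,p)+\Big(\max_{b\in B} r(b)\Big)\sum_{t\ge1}\delta^t(1-\theta^t).$$

Since $a$ is not weakly dominant, $u(a,p)<\bar r$. The series tends to zero as $\theta\to1$. So for $\theta$ near 1, each of the finitely many openings $a\ne a^\circ$ earns less than $\bar r$, and Conventional Optimization holds. *Q.E.D.*
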